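\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{How Much Predictability Can\\ Exogenous Anomalous Observations Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study a predictive regression with $n$ observations and an uncontaminated AR(1) predictor with root $\rho\in[0,1]$ and memory $L=\min\{n,1/(1-\rho)\}$. An expected fraction $\eps$ of the returns, bounded away from one, carries additive anomalies. These may be arbitrarily large, cluster in time and depend on current shocks, but they do not depend on shocks at other dates. With serially independent shocks satisfying moment and density conditions, the smallest detectable slope has minimax order
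\[
\frac{L^{-1/2}+\eps}{\sqrt n\,\log(\ee+\eps^2L)}.
\]
A single explicit test attains this order without knowledge of $\rho$ or $\eps$, for any fixed number of endogenous AR(1) predictors, and keeps its level under any number of anomalies. In the Gaussian single-predictor model with unit variances and known nuisance parameters, we also obtain the exact constant. If $\eps\to0$ and $\eps^2L\to\infty$, the maximin power at level $\gamma$ against the slope $\theta\pi^2\eps/\{\sqrt n\log(\eps^2L)\}$, $\theta>0$, converges to $\Phi(\theta-\Phi^{-1}(1-\gamma))$.
\end{abstract}

\section{Introduction}

Tests of return predictability must cope with predictors that are persistent and whose innovations are correlated with returns. Stambaugh (1999), Campbell and Yogo (2006), and Kostakis, Magdalinos and Stamatogiannis (2015) address this problem by bias corrections, Bonferroni bounds and instrumental variables. Jansson and Moreira (2006) and Werker and Zhou (2022) derive power envelopes, and Lee (2016) develops quantile methods suited to heavy tails. In this literature every observation follows the model, and a nearly integrated predictor allows the detection of slopes of order $1/n$.

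Camponovo, Scaillet and Trojani (2016) argue that a few anomalous returns can conceal a predictive relation. They bound the breakdown point of block bootstrap and subsampling quantiles, and propose resampling tests whose simulated power survives $4\%$ of outliers placed at independent random dates. In US data, however, the anomalies they identify are clustered around the technology bubble and the crisis of 2008. A breakdown point shows when a critical value stays finite. It does not show whether a test keeps its level under such clusters, nor which slopes remain detectable. We answer both questions for anomalies that are exogenous, in the sense that they are unrelated to shocks at other dates.

The closest theoretical results concern regression with outliers that are independent of the design. With independent Gaussian covariates, d'Orsi, Novikov and Steurer (2021) show that any fixed fraction of such outliers below one leaves the rate $n^{-1/2}$ unchanged, and Xie, Gao and Lafferty (2025) construct adaptive confidence intervals. Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtain minimax rates for independent observations when contaminated responses may depend on the covariates. For time series, Bhatia, Jain, Kamalaruban and Kar (2016) and Ruwanpathirana and Tyagi (2026) give upper bounds for stable autoregressions with corrupted states. Persistence changes the problem, because a cluster of anomalies can produce a spurious regression, as an omitted persistent variable does in Ferson, Sarkissian and Simin (2003).\footnote{Spectral differences between a regressor and a confounder are exploited by Schur and Peters (2024) and Huang (2026), under sparsity or decay conditions on the confounding. We impose no spectral condition on the anomalies.} We make three contributions.

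First, we prove a lower bound for all tests. Let $L$ be the memory of the predictor and $\eps$ the expected fraction of anomalies. Even with Gaussian shocks, exogenous anomalies that may react to the current shock can hide slopes of order $(L^{-1/2}+\eps)/\{\sqrt n\log(\ee+\eps^2L)\}$. With a unit root and a fixed $\eps>0$, this is $1/(\sqrt n\log n)$ instead of $1/n$.

Second, we construct a test that attains this order for all roots in $[0,1]$ and all contamination fractions bounded away from one, without knowing either. It applies to a fixed number of uncontaminated AR(1) predictors with serially independent shocks. Its level needs fourth moments of the predictor innovations and no limit on the number of anomalies, while its power needs further density conditions. The test correlates robust scores of returns with a Hilbert transform of past and future predictor innovations.

Third, we determine the exact limiting maximin power in the Gaussian single-predictor model with known nuisance parameters, when $\eps\to0$ and $\eps^2L\to\infty$. This is the counterpart for predictive regressions of the robust testing problem of Huber (1965). The least favourable anomalies imitate a Gaussian process with spectral density inversely proportional to frequency, so they cluster on all intermediate time scales at once. The main step of the proof is a deterministic inequality on trees, which shows that no non-Gaussian pattern does more damage.

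Section 2 presents the model and the lower bound, Section 3 the adaptive test, and Section 4 the exact power. Section 5 discusses the scope of the results. All proofs are in Appendix A.

\section{Predictability and Exogenous Anomalies}

Section \ref{s:model} specifies the model and the admissible anomalies. Section \ref{s:lower} identifies slopes that no test can detect.

\subsection{The Contaminated Predictive Regression Model}\label{s:model}

We observe $x_0,\dots,x_n\in\mathbb R^d$ and $y_1,\dots,y_n\in\mathbb R$, where
\begin{align}
y_t&=\alpha+\beta'x_{t-1}+u_t+o_t,\\
x_{jt}&=\mu_j+\rho_j(x_{j,t-1}-\mu_j)+v_{jt},\qquad j=1,\dots,d.
\end{align}
The null hypothesis is $\mathcal H_0:\beta=0$. Observation $t$ is anomalous when $o_t\neq0$, and we say that the \emph{contamination is at most $\eps$} if
\[
\frac1n\sum_{t=1}^nP(o_t\neq0)\le\eps.
\]
Put $L(\rho)=\min\{n,1/(1-\rho)\}$ and $L_j=L(\rho_j)$. The dimension $d$ and a constant $M\ge2$ are fixed.

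\begin{assumption}\label{a1}
(i) The triples $(u_t,o_t,v_t)$, $t=1,\dots,n$, are independent.
(ii) The $v_t$ are identically distributed with mean zero, $E\|v_t\|^4\le M$, and covariance matrix $\Sigma\succeq I/M$.
(iii) Each $\rho_j$ lies in $[0,1]$, and $x_0$ is nonrandom with $(x_{j0}-\mu_j)^2\le ML_j$.
\end{assumption}

The dependence within a triple is unrestricted, so the predictors are endogenous and an anomaly may be triggered by the current shock. The law of $o_t$ may change arbitrarily with $t$. Thus every deterministic sequence of outliers is allowed, however clustered. By conditioning, so is every random sequence of outliers that is independent of the shocks, provided the contamination bound holds conditionally. What is excluded is dependence on shocks at other dates, and hence on the lagged predictor. Anomalies of that kind could make observed returns predictable even when $\beta=0$.\footnote{Under $\mathcal H_0$ the model also covers the replacement of returns by exogenous values. Our power results are for additive anomalies.}

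The next assumption is used only for power.

\begin{assumption}\label{a2}
(i) Each $u_t$ has median zero and a density that is at most $M$ everywhere and at least $1/M$ on $[-1,1]$. Moreover, $P(|u_t|>z)\le M/z$ for $z>0$.
(ii) The vector $v_t$ has a density, and there is a function $\kappa\ge1/M$ with $E\kappa(v_t)^2\le M$ such that
$E[\Sigma^{-1}v_tf(v_t)]=E[\kappa(v_t)\nabla f(v_t)]$ for all bounded Lipschitz $f$.
\end{assumption}

Part (i) permits time-varying volatility and Cauchy tails. Part (ii) asks for a scalar Stein kernel. For $M$ large enough it holds for normal innovations, with $\kappa=1$, and for multivariate Student innovations with $\nu>4$ degrees of freedom, with $\kappa(v)=(\nu-2+v'\Sigma^{-1}v)/(\nu+d-2)$.

We call \emph{Gaussian benchmark} the special case in which $\alpha=0$, $\mu=x_0=0$, and
\[
v_t\sim N(0,\Sigma),\qquad u_t=\phi'v_t+e_t,\qquad e_t\sim N(0,1)\text{ independent of }v_t,
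\]
where $\Sigma$ is nonsingular with unit diagonal and $\rho,\phi,\Sigma$ are known. The anomalies remain arbitrary, subject to Assumption \ref{a1}(i). Each Gaussian benchmark satisfies both assumptions for some $M$ that depends only on $\phi$ and $\Sigma$.

\subsection{The Detection Boundary}\label{s:lower}

Define
\begin{equation}
r_n(\rho,\eps)=\frac{L(\rho)^{-1/2}+\eps}{\sqrt n\,\log\{\ee+\eps^2L(\rho)\}}.
\end{equation}

\begin{theorem}\label{t1}
For every $\delta\in(0,1)$ there is $c>0$, depending only on $d$ and $\delta$, with the following property. Consider the Gaussian benchmark with any $n\ge2$, $\rho\in[0,1]^d$ and $\eps\in[0,1]$. Suppose $|\beta_j|\le c\,r_n(\rho_j,\eps)$ for all $j$. Then, for every test of $\mathcal H_0$ against $\beta$, the two error probabilities, each maximized over anomalies with contamination at most $\eps$, sum to at least $1-\delta$.
\end{theorem}

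With $z=\eps\sqrt L$, the ratio $r_n(\rho,\eps)/r_n(\rho,0)$ equals $(1+z)/\log(\ee+z^2)$. The clean rate $(nL)^{-1/2}$ can therefore survive only when $\eps\sqrt L$ is bounded. This allows a fixed fraction of anomalies for a fixed root below one, but only $O(\sqrt n)$ anomalies for a nearly integrated predictor.\footnote{The Monte Carlo design of Camponovo, Scaillet and Trojani (2016) has $n=180$ and $\eps=0.04$, so that $\eps\sqrt L<0.54$. Their findings do not conflict with Theorem \ref{t1}.} By comparison, anomalies that may depend on $x_{t-1}$ can erase any slope $|\beta|\le\eps/\sqrt L$ when $d=1$. To see this, take $m_t=-\beta x_{t-1}$ in the coupling (\ref{coupling}) below.

\section{A Resistant Test of Predictability}

Section \ref{s:iv} motivates our instrument. Section \ref{s:test} defines the test and shows that it attains the bound of Theorem \ref{t1}.

\subsection{Two-Sided Instruments}\label{s:iv}

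Since the anomalies are arbitrary, the null distribution has to come from the predictor innovations, as in the regression with arbitrary noise of Granichin (2004). Let $x_t$ be a standard random walk and consider an instrument $z_t=\sum_sB_{ts}v_s$. For a fixed disturbance $m\in\mathbb R^n$, the spurious term $\sum_tz_tm_t$ has standard deviation at most $\|B\|\,\|m\|$. The strength of the instrument is
\[
E\sum_tz_tx_{t-1}=\sum_{s<t}B_{ts}.
\]
If $z_t$ uses only past innovations, the strength equals $\mathbf 1'B\mathbf 1$ and cannot exceed $n\|B\|$. With $B_{ts}=1/(t-s-1/2)$ for all $s$ and $t$, the strength is of order $n\log n$, although $\|B\|\le\pi$. Future innovations add no strength, but they cancel the persistent part of the instrument.\footnote{This is the logarithmic growth of the norm of triangular truncation; see Kwapie\'n and Pe{\l}czy\'nski (1970).}

We write $h_k=1/(k+1/2)$ for $k\in\mathbb Z$. Convolution with $h$ has norm $\pi$ on $\ell^2(\mathbb Z)$, which is Hilbert's inequality, and is bounded on $\ell^4(\mathbb Z)$ (Riesz, 1928).

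Bounding the effect of each return is not enough, because $\eps n$ bounded disturbances have norm of order $\sqrt{\eps n}$, whereas we need $\eps\sqrt n$. We therefore take block medians and then truncate them at a data-driven level.

\subsection{Size and Power}\label{s:test}

Let $\hat\rho_j$ and $\hat v_{jt}$ be the slope and residuals of the least squares regression of $x_{jt}$ on $(1,x_{j,t-1})$. Let $\hat L_j$ be $L(\cdot)$ evaluated at the point of $[0,1]$ nearest to $\hat\rho_j$. Put $q=1/(16M^2)$ and $\psi(z)=\max\{-1,\min(1,z)\}$. For each parity $\iota\in\{0,1\}$ we proceed as follows.

\begin{enumerate}
\item Form the pairs of dates $(2i-1+\iota,\,2i+\iota)$, $i\ge1$. The first date of a pair is an \emph{innovation date} and the second a \emph{return date}. For $\ell\in\{1,2,4,\dots\}$, form $N=\lfloor(n-1)/(2\ell)\rfloor$ consecutive blocks of $\ell$ pairs. Let $Y_b$ be the lower median of $y_t$ over the return dates of block $b$.
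\item Let $\tau_\ell$ be the mean of the $\lceil qN^2\rceil$ smallest of the $N^2$ distances $|Y_b-Y_{b'}|$, a scale estimate in the spirit of Rousseeuw and Croux (1993). Define
\[
\omega_\ell=2\tau_\ell+\ell^{-1/2},\qquad
g_b=\frac1N\sum_{b'=1}^N\psi\Big(\frac{Y_b-Y_{b'}}{\omega_\ell}\Big),\qquad
w_s^{(\ell)}=\sum_{b=1}^Nh_{b-a(s)}\,g_b,
\]
where $s$ is an innovation date and $a(s)$ is its block.
\item Let $\hat\ell_j$ be the largest $\ell\in\{2,4,\dots\}$ with $\ell\le\hat L_j/A_1$ and $\tau_\ell\le6M/\sqrt\ell$. Set $\hat\ell_j=1$ if there is none. Compute
\[
T_{j,\iota}=n^{-1/2}\Big\|\sum_sw_s^{(\hat\ell_j)}\hat v_s\Big\|.
\]
\end{enumerate}
The test rejects $\mathcal H_0$ when $\max_{j,\iota}T_{j,\iota}>A_2$.

\begin{theorem}\label{t2}
For every $\gamma\in(0,1)$ there are constants $A_1,A_2,A_3,n_0$, depending only on $d$, $M$ and $\gamma$, such that the following holds for $n\ge n_0$.
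\begin{enumerate}
\item[(a)] Under Assumption \ref{a1} and $\beta=0$, the test rejects with probability at most $\gamma$, whatever the contamination.
\item[(b)] Under Assumptions \ref{a1} and \ref{a2}, suppose that the contamination is at most $\eps$, where $\eps\le1-1/M$, and that $|\beta_j|\ge A_3\,r_n(\rho_j,\eps)$ for some $j$. Then the test rejects with probability at least $1-\gamma$.
\end{enumerate}
\end{theorem}

Theorems \ref{t1} and \ref{t2} show that, up to constant factors, the slopes that can be hidden form the box $\{\beta:|\beta_j|\le r_n(\rho_j,\eps)\text{ for all }j\}$. Ignorance of the persistence and of the contamination costs nothing in order. In particular, the same test detects slopes of order $1/n$ in clean samples with a unit root and keeps its level in arbitrarily contaminated samples.

\section{Exact Maximin Power}

We now turn to the regime in which anomalies, rather than ordinary noise, determine the boundary. Section \ref{s:exact} states the limiting power, and Section \ref{s:tree} presents the inequality behind it.

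\subsection{The Power Envelope}\label{s:exact}

In the Gaussian benchmark with $d=1$, consider all tests, possibly randomized, that have level $\gamma$ for every law of anomalies with contamination at most $\eps$. Let $\Pi_n(\beta,\rho,\eps)$ be the supremum over these tests of the smallest power at $\beta$ over the same anomalies. Write $\Phi$ for the standard normal distribution function and $z_\gamma=\Phi^{-1}(1-\gamma)$.

\begin{theorem}\label{t3}
In the Gaussian benchmark with $d=1$, let $\rho_n\in[0,1]$, $\eps_n\to0$ and $\Lambda_n=\eps_n^2L(\rho_n)\to\infty$. For all $\theta>0$ and $\gamma\in(0,1)$,
\[
\lim_{n\to\infty}\Pi_n\Big(\frac{\theta\,\pi^2\eps_n}{\sqrt n\,\log\Lambda_n},\,\rho_n,\,\eps_n\Big)=\Phi(\theta-z_\gamma).
\]
The limit is unchanged if the tests must have level $\gamma$ under unlimited contamination.
\end{theorem}

\subsection{An Inequality on Trees}\label{s:tree}

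Moving the conditional mean of $y_t$ by a small amount $m_t$ requires an anomaly with probability about $|m_t|/\sqrt{2\pi}$. The contamination bound thus restricts the mean absolute value of $m$, not its variance, and it is not evident that a Gaussian $m$ is least favourable. The reason is that the test can use many time scales.

Consider a complete $p$-ary tree of depth $K$, with a real number $Y_i$ at each leaf. For a node $I$, let $\avg_I$ denote the average over the leaves below $I$. Let $\avg_k$ denote the average over the nodes of depth $k$, and $\avg$ the average over all leaves.

\begin{lemma}\label{tree}
For every $\eta>0$ there are an integer $K$, a continuously differentiable Lipschitz map $f$ from $\mathbb R$ to a convex subset $\mathcal C$ of a Euclidean space, and bounded smooth functions $F_1,\dots,F_K$ on $\mathcal C\times\mathcal C$ with bounded gradients, for which the following holds. For a node $I$ of depth $k\ge1$ with parent $P$, put
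\[
g_I=F_k\big(\avg_If(Y),\avg_Pf(Y)\big),\qquad D_I=\nabla_1F_k\cdot\avg_If'(Y),
\]
where $\nabla_1F_k$ is the gradient in the first argument at the same point. Then, for every $p$ and all leaf values,
\begin{equation}\label{treeineq}
\frac1{K^2}\sum_{k=1}^K\avg_k\,(2D_I-g_I^2)\ \ge\ \frac6\pi-\frac4\pi\avg|Y|-\eta.
\end{equation}
\end{lemma}

The number $D_I$ is the response of the score $g_I$ to a shift of the data in $I$, with the parent summary held fixed. The expression $2D-g^2$ is the variational form of Fisher information, familiar from the theory of Huber (1964). If $\avg|Y|\le1$, the right side of (\ref{treeineq}) is at least $2/\pi-\eta$, and $2/\pi$ is the information of the normal law with mean absolute value one. The lemma guarantees this much information for every configuration of the data.

\section{Conclusion}

For exogenous additive anomalies and AR(1) predictors, the damage to tests of predictability is governed by $\eps\sqrt L$. When this index is bounded, resistance costs nothing in order. When it is large, slopes of order $\eps/\{\sqrt n\log(\eps^2L)\}$ can be hidden, and slopes of larger order can be detected. In the Gaussian single-predictor benchmark with $\eps\to0$, the exact scale is $\pi^2$ times this quantity.

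The results have several limits. The predictors are uncontaminated and the shocks are serially independent. The lower bounds use anomalies that depend on the current shock, and need not be sharp for narrower classes. The constants in Theorem \ref{t2} are not calibrated for small samples, and the tests behind Theorem \ref{t3} use the nuisance parameters and $\eps$.

\section*{Appendix A: Mathematical Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n,\rho,\beta,\eps$ or the anomalies. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Since $\rho\ge1-1/L$, we have $\rho^k\ge1/\ee$ for $0\le k\le L-1$. Also $\sum_{k<n}\rho^k\le L$, so that $E(x_{jt}-\mu_j)^2\le CL_j$.

\subsection*{A.1 The Lower Bound}

\begin{proof}[Proof of Theorem \ref{t1}]
For $m\in\mathbb R^n$, choose $o_t$ so that $(e_t,e_t+o_t)$ is a maximal coupling of $N(0,1)$ and $N(m_t,1)$, independently over $t$ and of $v$. Then
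\begin{equation}\label{coupling}
P(o_t\ne0)=2\Phi(|m_t|/2)-1\le|m_t|/\sqrt{2\pi}.
\end{equation}
We draw $m\sim N(0,G)$ under both hypotheses. Let $X_j=(x_{j0},\dots,x_{j,n-1})'$ and $X\beta=\sum_j\beta_jX_j$. Given the predictors, the vector $(y_t-\phi'v_t)_t$ is $N(0,I+G)$ under the null mixture and $N(X\beta,I+G)$ under the alternative mixture. The Kullback--Leibler divergence between the mixtures is $EQ/2$, where
\begin{equation}\label{Q}
Q=(X\beta)'(I+G)^{-1}X\beta.
\end{equation}

Fix $j$ and omit it. Let $\sigma_1^2\ge\dots\ge\sigma_n^2=0$ be the eigenvalues of the covariance matrix of $X_j$. The precision form of $(x_1,\dots,x_{n-1})$ satisfies
\[
\sum_{t=1}^{n-1}(x_t-\rho x_{t-1})^2\ge\rho\sum_{t=1}^{n-1}(x_t-x_{t-1})^2+(1-\rho)^2\sum_{t=1}^{n-1}x_t^2 .
\]
With $x_0=0$, the form $\sum(x_t-x_{t-1})^2$ has eigenvalues $4\sin^2\vartheta_k$, where $\vartheta_k=(2k-1)\pi/(4n-2)$. Hence
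\begin{equation}\label{eig}
\sigma_k\le\min\Big\{\frac1{1-\rho},\frac1{(1+\rho)\sin\vartheta_k}\Big\}\le2\min\{L,n/k\}.
\end{equation}
With $\lambda=\log(\ee+\eps^2L)$, it follows that
\begin{equation}\label{sums}
\sum_{k\le n\eps^2}\sigma_k\le6n\lambda,\qquad\sum_{k>n\eps^2}\sigma_k^2\le\frac{8n}{\eps^2}.
\end{equation}
In addition, $\sum_k\sigma_k^2=E\|X_j\|^2\le nL$.

Let $G_j$ have the same eigenvectors as this covariance matrix, with eigenvalues $a\sigma_k\mathbf 1\{k\le n\eps^2\}$ and $a=\delta^2\eps^2/(96d\lambda)$. Take $G=\sum_jG_j$. Then $E\|m\|_1\le(n\tr G)^{1/2}\le\delta\eps n/4$. By (\ref{coupling}), the contamination exceeds $\eps$ with prior probability at most $\delta/4$. Since $G\succeq G_j$,
\[
EX_j'(I+G)^{-1}X_j\le\min\Big\{nL,\frac{6n\lambda}a+\frac{8n}{\eps^2}\Big\}\le Cn\min\Big\{L,\frac{\lambda^2}{\eps^2}\Big\}\le\frac C{r_n(\rho_j,\eps)^2},
\]
where only the first entry of each minimum is used if $\eps=0$. Thus $EQ\le C\sum_j\beta_j^2/r_n(\rho_j,\eps)^2$. If the constant in the theorem is small enough, Pinsker's inequality bounds the total variation distance between the mixtures by $\delta/2$. Discarding the inadmissible values of $m$ costs at most $\delta/4$ under each hypothesis.
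\end{proof}

\subsection*{A.2 The Adaptive Test}

We need three lemmas. The first is a version of standard facts about least squares near a unit root.

\begin{lemma}\label{ls}
Under Assumption \ref{a1}, for every $\delta>0$ there is $C_1\ge1$ such that, for large $n$ and with probability at least $1-\delta$,
\[
\sum_t\|\hat v_t-v_t\|^2\le C_1\quad\text{and}\quad C_1^{-1}\le\hat L_j/L_j\le C_1\ \text{ for all }j.
\]
\end{lemma}

\begin{proof}
Omit $j$ and take $\mu=0$. All stochastic orders are uniform over Assumption \ref{a1}. Let $\bar x$ be the mean of $x_0,\dots,x_{n-1}$, and put $Q=\sum_t(x_{t-1}-\bar x)^2$ and $U=\sum_t(x_{t-1}-\bar x)v_t$. Since $Ex_t^2\le CL$, we have $U=O_p(\sqrt{nL})$.

Fix $R\ge2$, let $k=\lceil L/R\rceil$, and put $Z_t=x_{t+k}-\rho^kx_t$ for $0\le t<n-k$. Then $\sum_t(Z_t-\bar Z)^2\le4Q$. The $Z_t$ are centered and $(k-1)$-dependent, with $EZ_t^2\ge ck$ and $EZ_t^4\le Ck^2$. Therefore $\operatorname{Var}(\sum Z_t^2)\le Cnk^3$ and $E[n\bar Z^2]\le Ck^2$. It follows that $Q\ge cnk$ with probability at least $1-Ck/n$. As $R$ is arbitrary, $nL/Q=O_p(1)$.

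Consequently, $\sum_t(\hat v_t-v_t)^2=n\bar v^2+U^2/Q=O_p(1)$ and $|\hat L^{-1}-L^{-1}|\le|U|/Q$. On the event $|U|/Q\le C_2/\sqrt{nL}$, we have $\hat L\ge L/(1+C_2)$. On the same event, $\hat L\le2L$ if $L\le n/(4C_2^2)$, and $\hat L\le n\le4C_2^2L$ otherwise.
\end{proof}

The second lemma is a second-order Stein formula. Its Gaussian case is known; see Stein (1981) and Bellec and Zhang (2021).

\begin{lemma}\label{stein}
Let $(v_s)_{s\in\mathcal S}$ be independent and satisfy Assumptions \ref{a1}(ii) and \ref{a2}(ii). Let $w=(w_s)_{s\in\mathcal S}$ be a bounded Lipschitz function of these vectors. Fix $j$ and put $\xi_s=(\Sigma^{-1}v_s)_j$ and $W_{sr}=\kappa(v_r)\,\partial w_s/\partial v_{jr}$. Then
\[
E\Big(\sum_s\xi_sw_s-\tr W\Big)^2\le2E\sum_s\xi_s^2w_s^2+2E\|W\|_F^2.
\]
For scalar standard normal $v_s$, the left side is also at most $E\|w\|^2+E\|W\|_F^2$.
\end{lemma}

\begin{proof}
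By mollification and dominated convergence, we may assume that $w$ is smooth with bounded derivatives. Write $\kappa_s=\kappa(v_s)$, $\partial_s=\partial/\partial v_{jr}$ with $r=s$, and $\delta_sf=\xi_sf-\kappa_s\partial_sf$. For $r\ne s$, Assumption \ref{a2}(ii), applied first in $v_s$ and then in $v_r$, gives
\[
E[\delta_sw_s\,\delta_rw_r]=E[\kappa_sw_s\,\delta_r(\partial_sw_r)]=E[W_{sr}W_{rs}]\le\tfrac12E[W_{sr}^2+W_{rs}^2].
\]
Also $E(\delta_sw_s)^2\le2E\xi_s^2w_s^2+2EW_{ss}^2$. In the standard normal case, integration by parts gives $E(\delta_sw_s)^2=Ew_s^2+EW_{ss}^2$. Summing over $r$ and $s$ proves both claims.
\end{proof}

The third lemma gives the power at a fixed block length. It requires no upper bound on $\beta$.

\begin{lemma}\label{level}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $\beta_j\neq0$, that $\ell=1$ or $\ell\le L_j/4$, and that $N\ge8/q$. For a nonrandom $\bar\omega>0$, put $S=|\beta_j|\sqrt n\log(\ee L_j/\ell)/\bar\omega$. Then, with $c,C$ depending only on $d$ and $M$,
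\begin{equation}\label{levelbound}
P\Big(\omega_\ell<\bar\omega,\ \Big\|\sum_sw_s^{(\ell)}v_s\Big\|<cS\sqrt n\Big)\le\frac C{S^2}+\frac{CL_j}{n\log^2(\ee L_j/\ell)}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the triples at all dates other than the innovation dates in the $N$ blocks. Write $L=L_j$ and $H_{sb}=h_{b-a(s)}$, so that $\|H\|\le\pi\sqrt\ell$. Put $\tilde g=\min\{\omega_\ell/\bar\omega,1\}\,g$ and $\tilde w=H\tilde g$. These are bounded Lipschitz functions of the remaining innovations. They are smooth on the interiors of finitely many polyhedra that cover the space, and we compute derivatives there.

If the median $Y_b$ is attained at date $t_b$, then
\[
\Gamma_{bs}:=\kappa(v_s)\frac{\partial Y_b}{\partial v_{js}}=\kappa(v_s)\,\beta_j\,\rho_j^{\,t_b-1-s}\,\mathbf 1\{s<t_b\}.
\]
Bounding the power of $\rho_j$ by its largest value over the possible $t_b$ gives $E\|\Gamma\|_F^2\le C\beta_j^2N(\ell+L)\le C\beta_j^2NL$. Next, $|\partial\omega_\ell/\partial Y_b|\le4/(qN)$ and $|z\psi'(z)|\le1$. Hence the Jacobian of $\tilde g$ with respect to $Y$ has the form $(D+R)/\bar\omega$, where $D$ is diagonal with entries in $[0,1]$ and $|R_{bb'}|\le C/N$. On $\{\omega_\ell<\bar\omega\}$ we can take
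\[
D_{bb}=N^{-1}\#\{b':|Y_b-Y_{b'}|<\omega_\ell\}.
\]
At least half of the distances averaged in $\tau_\ell$ are at most $2\tau_\ell$, so $\tr D\ge qN/2$ on this event.

Apply Lemma \ref{stein} to $\tilde w$, for which $W=H(D+R)\Gamma/\bar\omega$. Since $\|R\|_F\le C$, both $E\|W\|_F^2$ and $E\{\tr(HR\Gamma)/\bar\omega\}^2$ are at most $C\beta_j^2nL/\bar\omega^2$. Riesz's theorem gives $\sum_s\tilde w_s^4\le Cn$, and so $E\sum_s\xi_s^2\tilde w_s^2\le Cn$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{rem}
E\Big(\sum_s\xi_s\tilde w_s-\frac{\tr(HD\Gamma)}{\bar\omega}\Big)^2\le Cn+\frac{C\beta_j^2nL}{\bar\omega^2}.
\end{equation}

It remains to bound the trace from below. Since $\Gamma_{bs}=0$ for $a(s)>b$, every product $H_{sb}\Gamma_{bs}/\beta_j$ is nonnegative. Let $b\ge qN/4$ and suppose first that $\ell\le L/4$. Keep the dates $s$ with
\[
1\le b-a(s)\le\min\{b-1,\lfloor L/(2\ell)\rfloor-1\}.
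\]
The upper limit is at least $\max\{1,cL/\ell\}$, and these dates satisfy $t_b-1-s\le L-1$. Using $\kappa\ge1/M$, we obtain
\[
\sum_sH_{sb}\Gamma_{bs}/\beta_j\ge c\,\ell\log(\ee L/\ell).
\]
If $\ell=1$ and $L<4$, the single term $s=t_b-1$ gives the same bound. On $\{\omega_\ell<\bar\omega\}$ we have $\sum_{b\ge qN/4}D_{bb}\ge qN/4$, and therefore $|\tr(HD\Gamma)|/\bar\omega\ge cS\sqrt n$. The claim follows from (\ref{rem}), Chebyshev's inequality, and $|\sum_s\xi_s\tilde w_s|\le M\|\sum_sw_s^{(\ell)}v_s\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\delta=\gamma/10$ and let $\mathcal E$ be the event of Lemma \ref{ls}. Hilbert's inequality gives $\|w^{(\ell)}\|\le\pi\sqrt n$. On $\mathcal E$, replacing $\hat v_s$ by $v_s$ therefore changes each $T_{j,\iota}$ by at most $\pi\sqrt{C_1}$.

\emph{Part (a).} Fix $j$ and $\iota$, and condition on the returns at the return dates. Under $\mathcal H_0$ this fixes all the weights and leaves the law of the $v_s$ at innovation dates unchanged. Hence $E\|\sum_sw_s^{(\ell)}v_s\|^2\le Cn$ conditionally, for every $\ell$. The length $\hat\ell_j$ depends on the predictors only through $\lfloor\log_2(\hat L_j/A_1)\rfloor$. On $\mathcal E$ this integer lies in a nonrandom set of at most $2\log_2C_1+2$ values. Chebyshev's inequality and a union bound give (a) for a sufficiently large $A_2$, which does not depend on $A_1\ge4$.

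\emph{Part (b), Step 1: the scale estimates.} Choose a parity whose return dates have at most $\eps n/2$ expected anomalies. Put
\[
B=\max_j|\beta_j|\sqrt{L_j},\qquad\bar\eps=\eps+B,\qquad f_t=\beta'(x_{t-1}-\mu).
\]
Then $E|f_t|\le CB$. By translation invariance we may take $y_t=f_t+u_t+o_t$.

Consider $\ell=1$ and large $n$. The expected fraction of return dates with $o_t=0$ and $|u_t|\le4M^2$ is at least $1/(2M)$. By Chebyshev's and Markov's inequalities, with probability at least $1-\delta$ a fraction at least $1/(4M)=\sqrt q$ of the return dates has $|y_t|\le C(1+B)$. Thus, for some $C_3$,
\begin{equation}\label{sc1}
P\{\omega_1<C_3(1+B)\}\ge1-\delta.
\end{equation}

Now let $\ell\ge9M^2$ and $z=3M/\sqrt\ell\le1$. Call a block noisy if at least $\ell/2-3\sqrt\ell/2$ of its return dates have $u_t>z$, or at least that many have $u_t<-z$. By Hoeffding's inequality this has probability at most $2\ee^{-9/2}<1/8$. So at most a quarter of the blocks are noisy, with probability at least $1-C/N$.

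Call a date exceptional if $o_t\neq0$ or $\big||u_t|-z\big|\le|f_t|$. Since $u_t$ is independent of $f_t$ and has a bounded density, the expected number of exceptional dates is at most $C\bar\eps n$. So at most a quarter of the blocks contain more than $\sqrt\ell$ exceptional dates, with probability at least $1-C\bar\eps\sqrt\ell$. Every remaining block has $|Y_b|\le z$. As $q\le1/4$, there is $c_3>0$ such that
\begin{equation}\label{sc2}
P(\tau_\ell\le6M/\sqrt\ell)\ge1-\delta\quad\text{whenever}\quad9M^2\le\ell\le c_3\min\{n,\bar\eps^{-2}\}.
\end{equation}

\emph{Step 2: the selected length.} Take $A_1\ge4C_1$ so large that $N\ge8/q$ whenever $\ell\le n/A_1$, and that the last terms in (\ref{levelbound}) sum to at most $\delta$ over the powers of two $\ell\le C_1L_j/A_1$. This is possible because $\sum_kk^{-2}$ converges. For $\ell=1$ that term is at most $C/\log^2n$, for any $L_j$.

Fix $j$ with $\beta_j\ne0$. Let $\ell_*$ be the largest power of two not exceeding
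\[
\min\{c_3,1/(A_1C_1)\}\cdot\min\{L_j,\bar\eps^{-2}\},
\]
provided that it is at least $9M^2$. Otherwise let $\ell_*=1$. By (\ref{sc2}) and Lemma \ref{ls}, with probability at least $1-2\delta$ the event $\mathcal E$ holds and $\ell_*\le\hat\ell_j\le\max\{1,C_1L_j/A_1\}$.

Apply Lemma \ref{level} to each power of two in this range. For $\ell\ge2$ take $\bar\omega=13M/\sqrt\ell$, which exceeds $\omega_\ell$ whenever $\ell$ is selected. For $\ell=1$ take $\bar\omega=C_3(1+B)$ and use (\ref{sc1}). For $2\le\ell\le L_j/4$, the resulting values of $S$ increase by a factor at least $\sqrt2\log(4\ee)/\log(8\ee)>1$ from one length to the next. All values of $S$ in the range are at least $cS_j^*$, where
\[
S_j^*=\frac{|\beta_j|\sqrt n\,\log\{\ee+\min(\bar\eps,1)^2L_j\}}{L_j^{-1/2}+\bar\eps}.
\]
Indeed, if $\ell_*>1$, then $\ell_*^{-1/2}\le C(L_j^{-1/2}+\bar\eps)$ and $\ee L_j/\ell_*\ge\ee+\bar\eps^2L_j$. If $\ell_*=1$, then $\min\{L_j,\bar\eps^{-2}\}\le C$, and so $1+B\le C(L_j^{-1/2}+\bar\eps)$. Summing (\ref{levelbound}) over the range shows that, for large $n$,
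\begin{equation}\label{pow}
P\big(T_{j,\iota}\ge cS_j^*-\pi\sqrt{C_1}\big)\ge1-5\delta-C/(S_j^*)^2.
\end{equation}

\emph{Step 3: the choice of $j$.} Fix $R\ge1$. If $B\le R(\eps+n^{-1/2})$, then $L_j^{-1/2}+\bar\eps\le(1+R)(L_j^{-1/2}+\eps)$ for all $j$, and $\max_jS_j^*\ge A_3/(1+R)$. Otherwise $\bar\eps\le2B$, and an index $j$ attaining $B$ satisfies
\[
S_j^*\ge c\min\Big\{B\sqrt n,\ \sqrt{n/L_j}\,\log\big(\ee+\min(B,1)^2L_j\big)\Big\}\ge c\min\big\{R,\ \log(\ee+\min(R^2,n))\big\}.
\]
Here we used $\log(\ee+an)\le2\sqrt{n/L}\log(\ee+aL)$ for $a\ge0$ and $L\le n$. Choosing first $R$, and then $A_3$ and $n_0$, makes $\max_jS_j^*$ as large as we wish. Now (\ref{pow}) proves (b).
\end{proof}

\subsection*{A.3 The Exact Power}

The proof of Lemma \ref{tree} replaces one level of the tree at a time by a Gaussian convolution, in the manner of Lindeberg's method.

\begin{proof}[Proof of Lemma \ref{tree}]
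Fix $\delta\in(0,1)$ and put $V(y)=(y^2+\delta^2)^{1/2}$, $\lambda=\pi/(4K^2)$ and $r=K^{-2/5}$. In this proof $C$ depends only on $\delta$, and $Z\sim N(0,1)$. Say that $V$ has type $0$, and that $U$ has type $k\ge1$ if
\[
U(y)=EV(y+a+\sqrt sZ)+\lambda k^2/s\quad\text{for some }a\in\mathbb R,\ s>0.
\]
All these functions are convex, and their derivatives of orders one to three are bounded by $C$. Every $U$ of type $K$ satisfies
\begin{equation}\label{terminal}
U\ge\inf_{s>0}\big\{\sqrt{2s/\pi}+\pi/(4s)\big\}=3/2.
\end{equation}

\emph{Step 1: one node.} Let $U$ have type $k-1$, and let $\nu$ be a finitely supported probability measure. Write $U_i=\int U^{(i)}d\nu$ and define
\[
Q=U_2+\delta,\quad T=\tanh(U_1/r),\quad t=\sqrt{2\lambda/Q},\quad g_U(\nu)=\frac{rT}{\sqrt{2\lambda Q}}.
\]
Then $\delta\le Q\le C$ and $t\le C/K$. Let $D_U(\nu)$ be the derivative of $g_U(\nu)$ under translation of $\nu$. Direct differentiation gives
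\begin{equation}\label{d1}
\lambda(2D_U-g_U^2)=t(1-T^2)U_2-\frac{t\,rT\,U_3}{2Q}-\frac{r^2T^2}{2Q}.
\end{equation}
Define $U^+(y)=EU(y-rT/Q+\sqrt tZ)+\lambda/t$. Since $\lambda/t=tQ/2$ and $U_2\le Q$, Taylor's formula gives
\begin{equation}\label{d2}
\int U^+d\nu\le U_0-\frac{rT\,U_1}Q+\frac{r^2T^2}{2Q}+tU_2+\frac{t\delta}2+CK^{-6/5}.
\end{equation}
Moreover, $rT(U_1-rT)=r^2T(\operatorname{artanh}T-T)\ge r^2T^4/3$, and
\[
\frac{r^2T^4}{3Q}-tU_2T^2\ge-\frac{3Qt^2U_2^2}{4r^2}\ge-CK^{-6/5}.
\]
The middle term in (\ref{d1}) is at most $CK^{-7/5}$ in absolute value, and $t\delta/2\le\sqrt\delta/K$. Combining (\ref{d1}) and (\ref{d2}) therefore yields
\begin{equation}\label{step}
\int U\,d\nu+\lambda(2D_U-g_U^2)(\nu)\ge\int U^+d\nu-\frac{\sqrt\delta}K-CK^{-6/5}.
\end{equation}

\emph{Step 2: finite families.} Suppose $U$ has parameters $(a,s)$. Since $(k-1)^2/s+1/t\ge k^2/(s+t)$, the function $U^+$ dominates the function of type $k$ with parameters $(a-rT/Q,s+t)$. For $k=1$ the same holds with $a=s=0$. As $\nu$ varies, these parameters stay in a compact subset of $\mathbb R\times(0,\infty)$. Because $V$ is Lipschitz, functions of type $k$ depend continuously on their parameters in the uniform distance. Starting from $\mathcal V_0=\{V\}$, we can thus choose finite families $\mathcal V_k$ of type $k$ with the following property: for all $U\in\mathcal V_{k-1}$ and all $\nu$, some $\tilde U\in\mathcal V_k$ satisfies $U^+\ge\tilde U-K^{-2}$. Put $\Psi_k(\nu)=\min_{U\in\mathcal V_k}\int U\,d\nu$. Then (\ref{step}) holds for $U\in\mathcal V_{k-1}$ with $\Psi_k(\nu)$ in place of $\int U^+d\nu$.

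\emph{Step 3: the tree.} Let $\nu_I$ be the empirical law of the leaves below $I$. For a node $P$ of depth $k-1$, define probabilities on $\mathcal V_{k-1}$ by
\[
p_U\propto\exp\Big\{-K^2\log(1+|\mathcal V_{k-1}|)\int U\,d\nu_P\Big\}.
\]
Their entropy is at most $\log|\mathcal V_{k-1}|$, so $\sum_Up_U\int U\,d\nu_P\le\Psi_{k-1}(\nu_P)+K^{-2}$. For each child $I$ of $P$, set
\[
g_I=\sum_Up_U\,g_U(\nu_I),\qquad D_I=\sum_Up_U\,D_U(\nu_I).
\]
These have the form stated in the lemma. The map $f$ lists $(U,U',U'')$ for all members of the families, and $\mathcal C$ is the set on which the coordinates corresponding to the $U''$ are nonnegative.

Average (\ref{step}) with weights $p_U$ and then over the children of $P$. Since $g_I^2\le\sum_Up_Ug_U(\nu_I)^2$ and the $\nu_I$ average to $\nu_P$, a further average over $P$ gives
\[
\avg_{k-1}\Psi_{k-1}(\nu_P)+\lambda\avg_k(2D_I-g_I^2)\ge\avg_k\Psi_k(\nu_I)-\frac{\sqrt\delta}K-CK^{-6/5}.
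\]
Sum over $k$, and use (\ref{terminal}) and $V(y)\le|y|+\delta$, to obtain
\[
\lambda\sum_{k=1}^K\avg_k(2D_I-g_I^2)\ge\frac32-\avg|Y|-\delta-\sqrt\delta-CK^{-1/5}.
\]
Taking $\delta$ small and then $K$ large proves (\ref{treeineq}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We omit the index $n$ and write $\beta=\theta\pi^2\eps/(\sqrt n\log\Lambda)$. Note that $\rho\to1$.

\emph{Upper bound on the power.} Fix $\eta\in(0,1)$. Since $n\eps^2=o(n)$, inequality (\ref{eig}) gives $\sigma_k\le(1+o(1))\,n/\{\pi(k-1/2)\}$ uniformly in $k\le n\eps^2$. Using $\sigma_k\le2L$ for $k\le n/L$, we get
\[
\sum_{k\le n\eps^2}\sigma_k\le(1+o(1))\frac n\pi\log\Lambda.
\]
Use the mixtures of the proof of Theorem \ref{t1}, now with $a=(1-\eta)^2\pi^3\eps^2/\log\Lambda$. Then
\[
\frac{E\|m\|_1}{\sqrt{2\pi}}\le\frac{(n\tr G)^{1/2}}\pi\le(1-\eta+o(1))\,\eps n.
\]
By the Gaussian Poincar\'e inequality, $\operatorname{Var}\|m\|_1\le n\|G\|\le2naL=o(\eps^2n^2)$. So, by (\ref{coupling}), the contamination is at most $\eps$ with prior probability tending to one. By (\ref{sums}), the variable $Q$ in (\ref{Q}) satisfies
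\[
EQ\le\beta^2\Big(a^{-1}\sum_{k\le n\eps^2}\sigma_k+\frac{8n}{\eps^2}\Big)\le\frac{\theta^2}{(1-\eta)^2}+o(1).
\]
It is a weighted sum of independent $\chi^2_1$ variables, with largest weight at most $\beta^2(2L/a+8n/\eps^2)\to0$. Hence $Q\le\theta^2/(1-\eta)^2+o_p(1)$. Given the predictor, the two mixtures form a Gaussian shift experiment at distance $\sqrt Q$, and the predictor has the same law under both. A Gaussian shift experiment is dominated by any other with a larger distance. The Neyman--Pearson lemma therefore gives $\limsup\Pi_n\le\Phi\{\theta/(1-\eta)-z_\gamma\}$. Let $\eta\to0$.

\emph{Construction of a test.} Fix an integer $J\ge2$ and $\eta\in(0,1/\pi)$, and take $K,f,F_k$ from Lemma \ref{tree}. Constants may now depend on these choices and on $\theta$. Divide the dates into groups of $J$ consecutive dates. In each group choose one return date uniformly at random, independently of everything else, and call the other dates innovation dates. Put
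\[
\ell=\lceil\eps^{-2}\log\Lambda\rceil,\qquad p=\lfloor(\Lambda/\log^2\Lambda)^{1/K}\rfloor.
\]
A leaf consists of $\ell$ consecutive groups. Arrange the leaves, in time order, into as many complete $p$-ary trees of depth $K$ as possible. Each tree spans $o(L)$ dates, so the trees contain $n'\sim(1-1/J)n$ innovation dates. Also $K\log p\sim\log\Lambda$. Averages below extend over all the trees.

Let $Y_i$ be the lower median of $(y_t-\phi v_t)/(\sqrt{2\pi}\eps)$ over the return dates of leaf $i$, truncated to $[-\eps^{-1/2},\eps^{-1/2}]$. Compute the scores $g_I$ of Lemma \ref{tree}. Let $P$ be a node of depth $k-1$ with children $I_1,\dots,I_p$. For an innovation date $s$ in $I_a$, put
\[
w_{s,k}=\sum_{b=1}^p(h_{b-a}-\bar h_b)\,g_{I_b},\qquad\bar h_b=\frac1p\sum_{a=1}^ph_{b-a},\qquad w_s=\sum_{k=1}^Kw_{s,k}.
\]
The test rejects when $\sum_sw_sv_s>z_\gamma\|w\|$. Under $\mathcal H_0$, given the selected dates, $w$ is independent of the $v_s$ at innovation dates. The level is thus at most $\gamma$ under any contamination.

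The vector $(w_{s,k})_s$ is constant on nodes of depth $k$ and sums to zero on nodes of depth $k-1$. These $K$ vectors are therefore orthogonal, and Hilbert's inequality gives
\begin{equation}\label{wnorm}
\|w\|^2\le\pi^2n'\,\Omega,\qquad\Omega=\sum_k\avg_kg_I^2.
\end{equation}
The same argument and the Lipschitz property of the scores give, for any leaf values $Y$ and $\tilde Y$,
\begin{equation}\label{wlip}
\|w(Y)-w(\tilde Y)\|^2\le Cn\avg\,(Y-\tilde Y)^2.
\end{equation}
We compute the power along an arbitrary sequence of laws of anomalies with contamination at most $\eps$. Put $\bar\beta=\beta/(\sqrt{2\pi}\eps)$, so that $\bar\beta^2L\to0$.

\emph{Step 1: the leaves.} Let $Y^0$ and $w^0$ be computed from $e_t+o_t$ in place of $y_t-\phi v_t$. A leaf spans $o(L)$ dates, so Doob's inequality bounds the expected maximum of $x_{t-1}^2$ over a leaf by $CL$. Hence
\begin{equation}\label{close}
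E\avg\,(Y-Y^0)^2\le C\bar\beta^2L\to0.
\end{equation}
Let $k_i$ be the number of anomalies at the return dates of leaf $i$. Let $d_i$ be the Kolmogorov distance between $\Phi$ and the empirical law of the $e_t$ at those dates. Then $Ed_i\le C/\sqrt\ell=o(\eps)$. The definition of the median implies
\[
\Phi(\sqrt{2\pi}\,\eps|Y_i^0|)-\tfrac12\le k_i/\ell+d_i.
\]
Because of the truncation, the left side is $(1+o(1))\eps|Y_i^0|$ uniformly in $i$. The total $\sum_ik_i$ is a sum of independent indicators with mean at most $\eps n/J$, and $\eps n\to\infty$. There are $(1+o(1))n/J$ return dates. Together with (\ref{close}), this proves
\begin{equation}\label{l1}
\avg|Y|\le1+o_p(1).
\end{equation}
In particular, the fraction of truncated leaves is $o_p(1)$.

\emph{Step 2: expansion of the statistic.} Condition on the selected dates and on the triples at all dates other than the $n'$ innovation dates. Write $\partial_s=\partial/\partial v_s$. Almost everywhere, $\partial_sY_i=0$ if leaf $i$ is truncated. Otherwise $\partial_sY_i=\bar\beta\rho^{\,t_i-1-s}\mathbf 1\{s<t_i\}$, where $t_i$ attains the median. Thus $\sum_s(\partial_sY_i)^2\le\bar\beta^2L$. By (\ref{wlip}) and (\ref{close}), both $E\|\nabla w\|_F^2$ and $E\|w-w^0\|^2$ are $o(n)$. Since $w^0$ is fixed by the conditioning, $\sum_sw_s^0v_s=Z\|w^0\|$ for some $Z\sim N(0,1)$. Lemma \ref{stein}, applied to $w-w^0$, gives
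\begin{equation}\label{expand}
\sum_sw_sv_s=Z\|w\|+\sum_s\partial_sw_s+o_p(\sqrt n).
\end{equation}

\emph{Step 3: the divergence.} Fix a node $P$ of depth $k-1$ that contains $n_P$ innovation dates, and consider $\sum_{s\in P}\partial_sw_{s,k}$. We have $|\partial_sg_{I_b}|\le C\bar\beta$, and Hilbert's inequality gives $\sum_b|\bar h_b|\le\pi$. So the terms with $\bar h_b$ contribute $O(\bar\beta n_P)$.

Differentiation through the second argument of $F_k$ contributes
\[
\sum_{a=1}^p\sum_{s\in I_a}\Big(\sum_{b=1}^ph_{b-a}\nabla_2F_k\big|_{I_b}\Big)\cdot\partial_s\avg_Pf(Y).
\]
The gradients are bounded and the last factor is $O(\bar\beta)$. By the Cauchy--Schwarz and Hilbert inequalities, this contribution is also $O(\bar\beta n_P)$.

For $s\in I_a$, the derivative of $g_{I_b}$ through the first argument is zero if $b<a$ and is $O(\bar\beta)$ if $b=a$. If $b>a$, it equals $\bar\beta\{D_{I_b}+O(\zeta_b)+o(1)\}$, where $\zeta_b$ is the fraction of truncated leaves in $I_b$. Here we used that $\rho^{\,t-1-s}\to1$ uniformly over $s<t$ within a tree. Finally, $\sum_{1\le a<b}h_{b-a}=\log b+O(1)$ and $p^{-1}\sum_b\log(p/b)\le1$, and the $D_I$ are bounded. Summing over $P$ and $k$, we obtain
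\begin{equation}\label{div}
\sum_s\partial_sw_s=\bar\beta n'\,\{\Delta+o_p(1)\}\log p,\qquad\Delta=\sum_k\avg_kD_I.
\end{equation}

\emph{Step 4: the power.} Put $\mathcal I=2/\pi-2\eta$. By Lemma \ref{tree} and (\ref{l1}), $2\Delta\ge\Omega+K^2\mathcal I$ with probability tending to one. On this event, $\Delta\ge K^2\mathcal I/2$ and $\Delta\ge K\sqrt{\mathcal I\Omega}$. Hence $\Xi=\bar\beta n'\Delta\log p$ satisfies $\Xi\ge c\sqrt n$ and, by (\ref{wnorm}),
\[
\Xi\ge\frac{\bar\beta\sqrt{n'\mathcal I}\,K\log p}\pi\,\|w\|=(\theta'+o(1))\|w\|,\qquad\theta'=\theta\sqrt{(1-1/J)(1-\pi\eta)}.
\]
By (\ref{expand}) and (\ref{div}),
\[
\sum_sw_sv_s-z_\gamma\|w\|=(Z-z_\gamma)\|w\|+(1+o_p(1))\,\Xi.
\]
The rejection probability is therefore at least $\Phi(\theta'-z_\gamma)-o(1)$. The sequence of anomalies was arbitrary, so $\liminf\Pi_n\ge\Phi(\theta'-z_\gamma)$. Letting $J\to\infty$ and $\eta\to0$ gives the limit. Since these tests have level $\gamma$ under any contamination, the last assertion of the theorem follows as well.
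\end{proof}

\end{document}
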